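\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\AL}{\mathsf{AL}}
\newcommand{\clip}{\mathrm{clip}}

\title{Agnostic Learning by Imitating a Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much work does it take to turn an algorithm that imitates labels into one that predicts them? Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos, and Tankala recently proved that \emph{multiaccuracy} and \emph{agnostic learning} are equivalent in complexity. Their reduction builds a conditional multiaccuracy oracle and then runs Follow the Leader on a smoothed loss, making $O(1/\eps^5)$ multiaccuracy calls in total.

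We give a proof that needs neither stage. Our algorithm keeps a row of predictors, with the constants $-1$ and $+1$ at its ends. Each interior predictor is repeatedly retrained to imitate its right neighbor on positive examples and its left neighbor on negative examples. The average of the predictors is an agnostic learner. The analysis consists of two telescoping sums, one along the row and one over time. It also lowers the number of calls to $O(1/\eps^3)$, at the same oracle accuracy $\Omega(\eps^2)$.
\end{abstract}

\section{Introduction}

Consider a distribution $\D$ over labeled points $(\x,\y) \in \X \times \{\pm 1\}$ with feature marginal $\D_\X$. A \emph{predictor} is a function from $\X$ to $[\pm 1] = [-1,1]$. A class $\C$ of predictors can be used to judge a predictor $p$ in two ways: its members can be competitors that $p$ must match, or tests that $p$ must pass.

\paragraph{Distinguishing.}
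The first view gives \emph{$(\C,\eps)$-agnostic learning} \cite{Hau92,KSS94}, where we must find $p$ with
\begin{equation}
\label{eq:al}
    \E\bigl[|\y - p(\x)|\bigr] \le \E\bigl[|\y - c(\x)|\bigr] + \eps \qquad \text{for all } c \in \C.
\end{equation}

\paragraph{Indistinguishability.}
The second gives \emph{$(\C,\eps)$-multiaccuracy} \cite{TTV09,HKRR18}, where we must find $p$ with
\begin{equation}
\label{eq:ma}
    \bigl|\E\bigl[c(\x)(\y - p(\x))\bigr]\bigr| \le \eps \qquad \text{for all } c \in \C.
\end{equation}

An algorithm or oracle \emph{for $\D_\X$} receives independent samples from any labeled distribution with marginal $\D_\X$, and solves its task on that distribution except with a small failure probability. The standing convention of \cite[Definition 1.5]{CGKRST26} is that a model class contains the constant $1$ and is closed under negation and convex combinations. We adopt the first two conditions and do not need the third.

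\subsection{Main Result}

We give a short proof of the main theorem of Casacuberta et al.\ \cite[Theorem 1.1]{CGKRST26}. Their statement has $O(1/\eps^5)$ calls in the first item below, and the same parameters otherwise.

\begin{theorem}[Main]
\label{thm:main}
For every feature distribution $\D_\X$, model class $\C$, and $\eps \in (0,1]$:
\begin{itemize}
    \item $(\C,\eps)$-agnostic learning for $\D_\X$ reduces to $O(1/\eps^3)$ calls to a $(\C,\Omega(\eps^2))$-multiaccuracy oracle for $\D_\X$.
    \item $(\C,\eps)$-multiaccuracy for $\D_\X$ reduces to $O(1/\eps^2)$ calls to a $(\C,\Omega(\eps))$-agnostic learning oracle for $\D_\X$.
\end{itemize}
Both reductions use samples only by relabeling them and passing them to the oracle, and both have $\mathrm{poly}(1/\eps)$ overhead in samples and time. If the oracle fails with probability at most $\delta$, then a reduction making $N$ calls fails with probability at most $N\delta$.
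\end{theorem}

Our contribution is the proof of the first item. The second is due to \cite{TTV09,HKRR18}, and we include the standard argument so that the whole equivalence is proved here.

\subsection{Algorithm Overview}

For a function $g : \X \times \{\pm 1\} \to [\pm 1]$, we write $\MA(g)$ for the following oracle call. Draw fresh samples from $\D$, replace the label of each sample $(x,y)$ by an independent random sign with mean $g(x,y)$, and run the multiaccuracy oracle on the result.

Algorithm~\ref{alg:main} keeps a predictor at each integer position from $-k$ to $k$. In each round, interior position $i$ is trained on labels generated by position $i+y$, where $y$ is the true label.

\begin{algorithm}[ht]
\caption{Agnostic Learning}
\label{alg:main}
\begin{algorithmic}[1]
    \Require Multiaccuracy oracle $\MA$, positive integers $k$ and $T$.
    \State $r_{t,-k} = -1$ and $r_{t,k} = +1$ for all $t$ \Comment{The ends never change}
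    \State $r_{0,i} = 0$ for all $|i| < k$
    \For{$t = 0, \ldots, T-1$}
        \State $r_{t+1,i} = \MA\bigl((x,y) \mapsto r_{t,i+y}(x)\bigr)$ for all $|i| < k$ \Comment{Imitate a neighbor}
    \EndFor
    \State \Return $p = \frac{1}{T}\sum_{t=0}^{T-1} p_t$, where $p_t = \frac{1}{2k}\sum_{|i|<k} r_{t,i}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Agnostic Learning]
\label{thm:al}
Run Algorithm~\ref{alg:main} with a $(\C,\tau)$-multiaccuracy oracle. If all $(2k-1)T$ calls succeed, then the output is a predictor $p$ such that for all $c \in \C$,
\[
    \E\bigl[|\y - p(\x)|\bigr] \le \E\bigl[|\y - c(\x)|\bigr] + \frac{1}{2k} + \frac{2k}{T} + 2k\tau.
\]
\end{theorem}

\paragraph{A Guiding Example.}
Suppose the oracle always returns the exact conditional mean of its labels. Fix $x$, and consider a random walk that starts at $i$, takes steps distributed as $\y$ given $\x = x$, and stops at $\pm k$. Then $r_{t,i}(x)$ is the probability of stopping at $k$ within $t$ steps, minus the probability of stopping at $-k$ within $t$ steps. If the drift is much larger than $1/k$ in magnitude, walks from most starting points end on the side that the drift favors. So for large $t$, the value $p_t(x)$ is close to the likelier label of $x$.

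\subsection{Analysis Overview}

An actual oracle may return something far from the conditional mean. All we know is that it nearly preserves correlations with members of $\C$. We therefore measure progress by a potential made of such correlations alone: position $i$ is tested against $c + i/k$, where $c$ is the competitor. Shifting the row by $y$ raises this potential by at least about $2y(c-p_t)$, which is twice the excess loss of $p_t$. The potential is bounded, so the excess loss is small on average.

To see where the potential comes from, suppose the row's values at $x$ form a sorted list of signs. The row is then a unary encoding of $p_t(x)$, and the shift is a clipped gradient step of $y/k$. Up to an additive constant, the potential at $x$ equals $-k(p_t(x)-c(x))^2$, a multiple of the squared distance used to analyze gradient descent \cite{Zin03}. The unary encoding makes this quadratic expression \emph{linear} in the row, so multiaccuracy preserves it. Lemma~\ref{lem:shift} shows that the linear expression makes the required progress even when the row is fractional and unsorted.

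\subsection{Related Work}

Casacuberta, Gopalan, Kanade, and Reingold \cite{CGKR25} showed that post-processing one multiaccurate predictor need not give even a weak learner. To our knowledge, the only earlier proof that many oracle calls give agnostic learning is that of \cite{CGKRST26}. It has two stages. First, a reweighting procedure is run separately on each level set of a discretized predictor, which produces a conditional multiaccuracy oracle (their Theorems 3.1 and 1.2). Second, that oracle is used inside weighted Follow the Leader. The analysis combines a regret bound, a smoothing of the loss, and an indistinguishability argument (their Theorem 3.2 and Lemmas 3.3--3.6 and 3.8).

Our proof replaces both stages by one summation by parts. It never needs multiaccuracy on a subset of the domain or against a learned predictor, so there are no level sets, discretization, or inner reweighting loop. It invokes no regret bound or smoothing lemma. The framework of \cite{CGKRST26} also yields further theorems on other losses, omniprediction, and swap multicalibration, which we do not revisit.

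Several of our ingredients have precedents. Feeding an oracle's answer back to it as a label, and then telescoping over time, appears in Algorithm 1 of \cite{CGKRST26}. Relabeling examples to keep the marginal fixed comes from agnostic boosting \cite{KK09,Fel10}. Averaging one binary predictor per threshold is used for quantile regression in \cite{LOZ06}. A sorted row of signs behaves like the saturating counter of Tsetlin \cite{Tse61}. Random walks also underlie boost-by-majority, drifting games, and martingale boosting \cite{Fre95,Sch01,LS05}, although the oracle in those works is a weak learner.

\section{Preliminaries}
\label{sec:prelim}

Boldface letters denote random variables. We drop the argument $\x$ of a predictor inside expectations, which are over $(\x,\y) \sim \D$ with the oracle's answers held fixed. We repeatedly use the identity
\begin{equation}
\label{eq:abs}
    |y - u| = 1 - yu \qquad \text{for } y \in \{\pm 1\} \text{ and } u \in [\pm 1].
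\end{equation}

Given $g : \X \times \{\pm 1\} \to [\pm 1]$, let $\z \in \{\pm 1\}$ satisfy $\E[\z \mid \x,\y] = g(\x,\y)$. The pair $(\x,\z)$ has feature marginal $\D_\X$, so it is a legal input to either oracle. Also, $\E[f\z] = \E[f \cdot g(\x,\y)]$ for every predictor $f$. By \eqref{eq:ma}, a successful call $r = \MA(g)$ to a $(\C,\tau)$-multiaccuracy oracle therefore gives
\begin{equation}
\label{eq:ma-call}
    \bigl|\E[c \cdot r] - \E[c \cdot g(\x,\y)]\bigr| \le \tau \qquad \text{for all } c \in \C.
\end{equation}
We define the call $\AL(g)$ to a $(\C,\tau)$-agnostic learning oracle in the same way. By \eqref{eq:al} and \eqref{eq:abs}, a successful call $h = \AL(g)$ gives
\begin{equation}
\label{eq:al-call}
    \E[h \cdot g(\x,\y)] \ge \E[c \cdot g(\x,\y)] - \tau \qquad \text{for all } c \in \C.
\end{equation}

\section{Upper Bounds}

\subsection{Achieving Agnostic Learning}

The proof of Theorem~\ref{thm:al} uses one inequality about real numbers.

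\begin{lemma}[Shifting]
\label{lem:shift}
Let $a_{-k}, \ldots, a_k \in [\pm 1]$ with $a_{-k} = -1$ and $a_k = 1$, and let $\bar{a} = \frac{1}{2k}\sum_{|i|<k} a_i$. For all $u \in [\pm 1]$ and $y \in \{\pm 1\}$,
\[
    \sum_{|i|<k} \Bigl(u + \frac{i}{k}\Bigr)(a_{i+y} - a_i) \ge 2y(u - \bar{a}) - \frac{1}{k}.
\]
\end{lemma}

\begin{proof}
Let $b_i = (u + i/k)\,a_{i+y}$. The $i$th summand equals $b_i - b_{i-y} - y a_i/k$, so the sum telescopes to
\[
    b_{y(k-1)} - b_{-yk} - 2y\bar{a}.
\]
Since $a_{yk} = y$, we have $b_{y(k-1)} = yu + 1 - 1/k$. By \eqref{eq:abs}, we have $b_{-yk} \le |u - y| = 1 - yu$. Substituting these gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:al}]
There are fewer than $2k$ interior positions, so each $p_t$, and hence $p$, takes values in $[\pm 1]$. Fix $c \in \C$ and define
\[
    \Phi_t = \sum_{|i|<k} \E\Bigl[\Bigl(c + \frac{i}{k}\Bigr)\, r_{t,i}\Bigr].
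\]
Then $\Phi_0 = 0$, and $\Phi_T \le 4k$ because each summand is at most $2$. Applying \eqref{eq:ma-call} to the tests $c$ and $1$ gives, for each $|i| < k$,
\[
    \E\Bigl[\Bigl(c + \frac{i}{k}\Bigr)\, r_{t+1,i}\Bigr] \ge \E\Bigl[\Bigl(c + \frac{i}{k}\Bigr)\, r_{t,i+\y}\Bigr] - 2\tau.
\]
Sum over $i$, and apply Lemma~\ref{lem:shift} at each point $(x,y)$ with $a_i = r_{t,i}(x)$ and $u = c(x)$:
\begin{align*}
    \Phi_{t+1} - \Phi_t
    &\ge \E\biggl[\,\sum_{|i|<k} \Bigl(c + \frac{i}{k}\Bigr)(r_{t,i+\y} - r_{t,i})\biggr] - 4k\tau \\
    &\ge 2\E[\y(c - p_t)] - \frac{1}{k} - 4k\tau.
\end{align*}
Averaging over $t = 0, \ldots, T-1$ and using $\Phi_T - \Phi_0 \le 4k$, we obtain
\[
    \E[\y(c - p)] \le \frac{1}{2k} + \frac{2k}{T} + 2k\tau.
\]
By \eqref{eq:abs}, the left-hand side equals $\E[|\y - p|] - \E[|\y - c|]$.
\end{proof}

\subsection{Achieving Multiaccuracy}

For the converse, we recall the boosting argument of \cite{TTV09,HKRR18}. Let $\clip$ denote projection onto $[\pm 1]$. Given a positive integer $k$, set $q_0 = 0$ and, for $t = 0, \ldots, k^2 - 1$, set
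\[
    h_t = \AL\Bigl((x,y) \mapsto \frac{y - q_t(x)}{2}\Bigr),
    \qquad
    q_{t+1} = \clip\Bigl(q_t + \frac{h_t}{k}\Bigr).
\]

\begin{theorem}[Multiaccuracy]
\label{thm:ma}
If $\AL$ is a $(\C,\tau)$-agnostic learning oracle and all $k^2$ calls succeed, then $q = k^{-2}\sum_{t=0}^{k^2-1} q_t$ is $(\C, 1/k + 2\tau)$-multiaccurate.
\end{theorem}

\begin{proof}
Fix $c \in \C$ and let $\Psi_t = \E[(\y - q_t)^2]$. Clipping cannot increase the distance to $\y$. Expanding the square and then applying \eqref{eq:al-call} gives
\[
    \Psi_{t+1}
    \le \Psi_t - \frac{2}{k}\E[h_t \cdot (\y - q_t)] + \frac{1}{k^2}
    \le \Psi_t - \frac{2}{k}\bigl(\E[c \cdot (\y - q_t)] - 2\tau\bigr) + \frac{1}{k^2}.
\]
Since $\Psi_0 = 1$ and $\Psi_{k^2} \ge 0$, summing over $t$ yields $0 \le 2 - 2k(\E[c \cdot (\y - q)] - 2\tau)$. Hence $\E[c \cdot (\y - q)] \le 1/k + 2\tau$. The same bound holds for $-c \in \C$.
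\end{proof}

\subsection{Completing the Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first item, apply Theorem~\ref{thm:al} with $k = \lceil 5/\eps \rceil$, $T = k^2$, and $\tau = 1/k^2 = \Omega(\eps^2)$. The excess loss is at most $9/(2k) \le \eps$, and there are fewer than $2k^3 = O(1/\eps^3)$ calls. For the second item, apply Theorem~\ref{thm:ma} with $k = \lceil 2/\eps \rceil$ and $\tau = \eps/4$.

Each call uses fresh samples. Conditioned on all earlier calls, its relabeling function is fixed and its samples are independent and identically distributed, so it fails with probability at most $\delta$. A union bound over the $N$ calls gives $N\delta$.

If the oracle takes $n$ samples, then the reduction takes $Nn$. Relabeling a sample or evaluating the output needs at most $N$ evaluations of predictors returned by the oracle, and $O(N)$ arithmetic operations. The oracle sees only $n$ labeled points in each call, so the same bound on its running time, and on the cost of evaluating its answer, applies in every round. The overhead is therefore $\mathrm{poly}(1/\eps)$.
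\end{proof}

\appendix

\section{Implementation using Statistical Queries}

Casacuberta et al.\ \cite{CGKRST26} observe that their reduction works in the statistical query model \cite{Kea98}. Their argument applies to any relabeling, and so to both reductions above. Suppose that a call with relabeling function $g$ asks for $\E[\varphi(\x,\z)]$, where $\varphi : \X \times \{\pm 1\} \to [\pm 1]$. The function
\[
    \varphi'(x,y) = \frac{1 + g(x,y)}{2}\,\varphi(x,1) + \frac{1 - g(x,y)}{2}\,\varphi(x,-1)
\]
takes values in $[\pm 1]$ and satisfies $\E[\varphi'(\x,\y)] = \E[\varphi(\x,\z)]$. One query to $\D$ with the same tolerance therefore answers the request.

\end{document}
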